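# The Optimal Embedding Delay for Conditional Independence Graph Learning from Short- and Long-Range Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delay embedding infers the conditional independence graph (CIG) of a stationary Gaussian series from the covariance of $d+1$ consecutive samples. Tugnait, who proposed the method, left open how large $d$ must be. We determine the required delay up to constant factors under his dependence model, in which the moving average coefficients decay as $k^{-\gamma}$, $\gamma>1/2$. For graphs with degree $\Delta$ and edge strength $\kappa$, a delay of order $(\Delta/\kappa^2)^{1/(2\gamma-1)}$ is necessary for every method. It is sufficient, in any dimension, if one reads only the central row of each block of the embedded precision matrix. Thresholding the block Frobenius norms attains this order exactly when $\gamma<1$. It loses a logarithm when $\gamma=1$, and needs order $\Delta^{1/(2\gamma-1)}\kappa^{-2}$ when $\gamma>1$. The blocks of nonadjacent nodes need not vanish as $d\to\infty$: their largest possible norms have order $1$, $\sqrt{\ln d}$ and $d^{1-\gamma}$ for $\gamma>1$, $\gamma=1$ and $\gamma<1$, respectively. Finally, for $\gamma<3/4$, bounded spectra, fixed degree and subexponential dimension, the minimax sample size for CIG recovery has the same order as the optimal delay.

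## I. INTRODUCTION

The CIG of a zero-mean stationary Gaussian series $x(t)\in\mathbb R^p$ has one node per component. Two nodes are nonadjacent when their series are conditionally independent given all the other series. If $S(f)$ is the power spectral density (PSD), this means $[S^{-1}(f)]_{ij}=0$ for almost every $f$ [2].

Tugnait [1] estimates this graph in the time domain, for both short-range dependent (SRD) and long-range dependent (LRD) data. His method stacks $d+1$ consecutive values of each component, estimates the precision matrix $\Omega_d$ of the stacked vector, and selects edges by the Frobenius norms of its blocks $\Omega_d^{(ij)}$. The guarantees in [1] concern $\Omega_d$. The delay needed to obtain the CIG itself is posed as an unresolved question in [1, Remark 2].

That remark also asserts that nonadjacent nodes have zero blocks, which is false. For standard white noise $e(t)$, let $x_1=e_1$, $x_2=e_2$ and
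$$x_3(t)=e_3(t)+e_1(t)+e_2(t),\qquad x_4(t)=e_4(t)+e_1(t-1)-e_2(t-1).$$
The contributions of $x_3$ and $x_4$ to $[S^{-1}]_{12}$ cancel. In a finite window they fail to cancel at the last time point, and $\|\Omega_d^{(12)}\|_F=1$ for every $d$. We therefore ask at what delay the block norms separate edges from nonedges, and at what delay any rule can do so.

### A. Related Work

Boundary corrections to inverse block Toeplitz matrices are classical [4]. The closest approximation results are [5] and [6]. Basu and Subba Rao [5] show that interior rows of a finite precision matrix approximate those of the infinite one, assuming weighted summability of the inverse covariances. Our use of the central row follows this observation. Inoue and Yang [6] give row and column bounds for vector ARFIMA models, with constants depending on the given PSD. Neither result covers the dependence class of [1], which comes from [3], or determines the role of the degree.

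Hannak, Jung and Goertz [7] prove a sample size lower bound of order $\kappa^{-2}\ln p$ using white processes. They attain it on a subclass of degree one, and suggest that the required sample size does not depend on the correlation width. The LRD analyses in [3], [8], [9] concern the lag-zero precision matrix rather than the CIG.

We use several known ideas: the dual process of prediction theory [10], Rudin–Shapiro polynomials [11], the Newman–Shapiro Blaschke product [12], Hardy–Littlewood chirps [13, Ch. V], and a search over pairs of conditioning sets as in [14].

### B. Our Contributions

We bound the embedding error uniformly over the class, with no dependence on $p$ and, in the LRD range, no upper bound on the PSD (Theorem 1). We construct one series whose spurious block attains this bound at all large delays (Theorem 2). We then determine the optimal delay, both for arbitrary rules and for Frobenius thresholding (Theorem 3). Finally, we show that the delay bound is also a sample size bound, and that it is attained when $\gamma<3/4$ (Theorem 4).

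### C. Notation

We write $\iota=\sqrt{-1}$ and $m=d+1$. The conjugate transpose is $*$, and $\|\cdot\|$ is the Euclidean or operator norm. A *filter* is $G=\sum_kG_kz^k$ with real matrix coefficients, where $z=e^{-\iota2\pi f}$ is the unit delay. It is *causal* if $G_k=0$ for $k<0$. Set $\|G\|_2^2=\int_0^1\|G\|_F^2\,df$ and $\|G\|_\infty=\operatorname{ess\,sup}_f\|G\|$. Define
$$T(G)=T_m(G)=[G_{t-t'}]_{0\le t,t'<m},\qquad H(G)=[G_{t-t'}]_{0\le t<m,\ t'<0}.$$
For causal filters, $T(GG')=T(G)T(G')$. Unless stated otherwise, positive constants $c,C$ depend only on $\gamma$, and also on the spectral bound $M$ if $\gamma\ge3/2$. The symbol $\asymp$ denotes equality up to such constants.

### D. Outline

Sec. II gives the model, Sec. III the results, and Sec. IV the extremal series. The proofs are in three appendices.

## II. TIME-DELAY EMBEDDING

### A. Multi-Attribute Formulation

Let $\Sigma_d$ be the covariance of the vector $y=(x_i(t):i\in[p],\,0\le t\le d)$, and let $\Omega_d=\Sigma_d^{-1}$. The $m\times m$ block $\Omega_d^{(ij)}$ belongs to nodes $i,j$. Denote the Euclidean norm of its row $t$ by $\rho_{ij}(t)$. The central row is $t_0=\lfloor d/2\rfloor$.

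Put $K=S^{-1}$ and $w_{ij}=\|K_{ij}\|_2$. The edges of the CIG are the pairs $i\ne j$ with $w_{ij}>0$.

### B. Time Series Model

Let $\mathcal C$ be the class of series, of any dimension $p$, that satisfy the following.

- **(A1)** $x(t)=\sum_{k\ge0}A_ke(t-k)$ with $e(t)$ i.i.d. $N(0,I_p)$, and every row of $A_k$ has norm at most $c_a\max(1,k)^{-\gamma}$. Here $\gamma>1/2$.
- **(B2)** The CIG has maximum degree at most $\Delta$, and $w_{ij}\ge\kappa$ on every edge.
- **(B3)** $I\preceq S(f)\preceq MI$ almost everywhere. We allow $M=\infty$ if $\gamma<3/2$.

Define
$$\nu=2\gamma-1,\qquad \Lambda=(c_a^2\Delta)^{1/\nu},\qquad \Psi(u)=\int_0^u\min(1,s^{-\nu})\,ds .$$
For $u\ge1$, $\Psi(u)$ has order $1$, $\ln(eu)$ or $u^{2-2\gamma}$ according as $\gamma>1$, $\gamma=1$ or $\gamma<1$.

### C. Discussion of Model Assumptions

Assumption (A1) is that of [1]. It forces SRD when $\gamma>1$ and permits LRD when $\gamma\le1$. Assumption (B3) is the eigenvalue condition (A3) of [1], imposed at every delay and scaled so that $\beta_{\min}=1$. Taking $M=\infty$ admits ARFIMA models. Assumption (B2) places sparsity on the CIG, whereas [1] places it on $\Omega_d$.

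Throughout, we assume
$$\Delta\ge9,\qquad M\ge16,\qquad c_a\ge c_0,\qquad 0<\kappa\le\kappa_0/\sqrt\Delta,$$
where $c_0\ge3$ is large and $\kappa_0\le1/8$ is small, both depending only on $\gamma$. The last restriction loses only a constant factor. Indeed $\sum_jw_{ij}^2\le1$, so a node of degree $\Delta$ requires $\kappa\le\Delta^{-1/2}$.

## III. THEORETICAL ANALYSIS

We first approximate a row $K_{i\cdot}$ of the inverse PSD, in the norm weighted by $S$.

*Lemma 1.* For every series in $\mathcal C$, node $i$ and integer $r\ge0$, there is a row filter $\beta$ with $\|\beta\|_2\le1$ such that
$$\int_0^1(K_{i\cdot}-\beta)\,S\,(K_{i\cdot}-\beta)^*\,df\le C\min\{1,(\Lambda/(r+1))^\nu\}.$$
It uses only the lags $|k|\le r$, and only node $i$ and its neighbors. $\bullet$

*Theorem 1 (Embedding Error).* For every series in $\mathcal C$, node $i$ and delay $d$,
$$\sum_j\big(\rho_{ij}(t_0)-w_{ij}\big)^2\le C(\Lambda/m)^\nu, \tag{1}$$
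$$\sum_j\big(\|\Omega_d^{(ij)}\|_F-\sqrt m\,w_{ij}\big)^2\le C\Lambda\,\Psi(m/\Lambda).\quad\bullet \tag{2}$$

A single nonadjacent pair can attain the order of the bound (2).

*Theorem 2 (Spurious Blocks).* There is a series in $\mathcal C$, with $S\preceq16I$ and $w_{12}=0$, such that for all $m\ge\Lambda$,
$$\|\Omega_d^{(12)}\|_F^2\asymp\begin{cases}\Lambda,&\gamma>1,\\ \Lambda\ln(em/\Lambda),&\gamma=1,\\ c_a^2\Delta\, m^{2-2\gamma},&\gamma<1.\quad\bullet\end{cases}$$

We now turn to graph recovery. Define
$$D_*=\Lambda\kappa^{-2/\nu},\qquad D_F=\begin{cases}\Lambda\kappa^{-2},&\gamma>1,\\ \Lambda\kappa^{-2}\ln(1/\kappa),&\gamma=1,\\ \Lambda\kappa^{-2/\nu},&\gamma<1.\end{cases}$$

*Theorem 3 (Optimal Delay).*

(i) If $m\ge CD_*$, the rule $\rho_{ij}(t_0)>\kappa/2$ returns the CIG of every series in $\mathcal C$. Conversely, there are two series in $\mathcal C$ with different CIGs and the same $\Sigma_d$ for all $m\le cD_*$.

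(ii) If $m\ge CD_F$, the rule $\|\Omega_d^{(ij)}\|_F>\kappa\sqrt m/2$ returns the CIG of every series in $\mathcal C$. Conversely, there is one series in $\mathcal C$ for which no threshold on these norms returns the CIG at any $m\le cD_F$. $\bullet$

*Remark 1.* Once $\gamma>1$, faster decay no longer improves the power of $\kappa$ for Frobenius thresholding, because the ends of the window dominate the error. This holds even if an oracle chooses the delay and threshold. When $\gamma<1$, no other use of $\Sigma_d$, penalized or not, improves on Frobenius thresholding. For the fMRI exponent $\gamma=0.65$ discussed in [1], the optimal delay has order $(c_a^2\Delta/\kappa^2)^{10/3}$. $\Box$

*Remark 2 (Estimation at the Optimal Delay).* No sparsity of $\Omega_d$ is needed. Let $\hat\Sigma\succeq0$ be within $\delta$ of $\Sigma_d$ entrywise. Let $\hat\beta\in\mathbb R^{mp}$ minimize $\beta^\top\hat\Sigma\beta-2\beta_{(i,t_0)}$ subject to $\|\beta\|_{\ell_1}^2\le(\Delta+1)m$. Appendix A shows that its node blocks satisfy
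$$\sum_j(\|\hat\beta_j\|-w_{ij})^2\le C(\Lambda/m)^\nu+2(\Delta+1)m\delta. \tag{3}$$
Thus $p$ convex programs recover the CIG when $m\ge CD_*$ and $\delta\le c\kappa^2/(\Delta m)$. $\Box$

*Theorem 4 (Sample Size).* Suppose $x(1),\dots,x(n)$ are observed and $p\ge\Delta+2$.

(i) If $n\le cD_*$, every estimator of the CIG errs with probability at least $1/2$ on some $p$-dimensional series in $\mathcal C$.

(ii) Let $\gamma<3/4$ and $M<\infty$. There are a constant $C'=C'(\gamma,c_a,\Delta,M)$ and an estimator that errs with probability at most $1/p$ on every such series, provided
$$n\ge C'\big(\kappa^{-2/\nu}+\kappa^{-4}(\ln p)^{8\Delta+4}\big).$$
Hence, for fixed $\gamma,c_a,\Delta,M$, the minimax sample size has order $\kappa^{-2/(2\gamma-1)}$ whenever $(\ln p)^{8\Delta+4}\le\kappa^{4-2/\nu}$. $\bullet$

*Remark 3 (Long-Range Dependence).* For $\gamma<1$, part (i) has a larger power of $1/\kappa$ than the bound in [7]. For $\gamma<3/4$ and fixed $p$, the smallest uniformly recoverable edge strength has order $n^{-(\gamma-1/2)}$. This is the square root of the rate in [1, Theorem 1], so that rate cannot be transferred from $\Omega_d$ to the CIG. On the other hand, the error bound of [1] tends to zero only if $n\gg m^4$. At a sufficient delay, this is at least the fourth power of the optimal sample size. $\Box$

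## IV. EXTREMAL EXAMPLES

### A. Spreading a Filter Over Many Nodes

Assumption (A1) constrains each row separately. A filter shared among $\Delta$ nodes can therefore be $\sqrt\Delta$ times larger than any one node allows.

Let $G$ be a causal filter with at most four rows and at most three columns, satisfying
$$G_0=0,\qquad\|G\|_\infty\le1,\qquad\|G_k\|\le\tfrac16\Lambda^{\nu/2}k^{-\gamma}\quad(k\ge1). \tag{4}$$
Let $q$ be the largest multiple of 8 with $q\le\Delta-1$, so that $q\ge\Delta/2$. Stack $q/8$ copies of an $8\times8$ Hadamard matrix and divide by $\sqrt q$. From disjoint sets of its columns form $F_1$ and $F_2$, with sizes such that $W=F_1G+F_2$ is defined. For independent standard white noises $\xi$ and $\eta$, set
$$x^G=2\begin{bmatrix}\xi\\ \eta+W\xi\end{bmatrix}.$$
We call the components of $2\xi$ *sources* and the remaining components *sensors*.

*Lemma 2.* Suppose $G^*G$ is diagonal, or has exactly one nonzero entry above the diagonal, with $L^2$ norm at least $4\kappa$. Then $x^G\in\mathcal C$, its PSD is at most $16I$, and distinct sources have $w_{ij}=\frac14\|[G^*G]_{ij}\|_2$. The matrix $\Sigma_d$ depends on $G$ only through $T(G)$ and $GG^*$. The source submatrix of $\Omega_d$ is $\frac14(2I+\Phi(G))$, where
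$$\Phi(G)=T(G)^\top\big(I+H(G)H(G)^\top\big)^{-1}T(G).\quad\bullet$$

To spread a filter in time, let $L$ be a power of two and put
$$U=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad Z_l=\operatorname{diag}(1,z^l),\qquad P_L=UZ_{L/2}U\cdots Z_2UZ_1U,$$
with $P_1=U$. This Rudin–Shapiro matrix is unitary at every frequency. By uniqueness of binary expansions, each entry has coefficients $\pm(2L)^{-1/2}$ at lags $0,\dots,L-1$, and no others.

### B. An Invisible Edge

Let $L$ be the largest power of two with $2L\le\Lambda(72\kappa)^{-2/\nu}$. Define
$$a=12\kappa\,z^L[P_L]_{11},\qquad G'=[\,z/2\ \ a\ \ 0\,],\qquad G''=[\,z/2\ \ 0\ \ a\,]. \tag{5}$$
The edge between the sources is $\{1,2\}$ for $G'$ and $\{1,3\}$ for $G''$. No window of length $L$ distinguishes the two series.

### C. A Growing Spurious Block

Here we cancel two channels with equal gains and very different delays. The slow channel is a nearly all-pass filter $g$, and a small filter $h$ makes the cancellation exact.

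*Lemma 3.* There are causal scalar filters $g,h$, depending only on $\gamma$, such that:

(a) $|g|^2+h+\bar h=1$ almost everywhere, and $\|h\|_\infty\le1/10$;

(b) $|g_k|+|h_k|\le C(k+1)^{-\gamma}$;

(c) for every $\mu\ge2$, the inequality $\|T_\mu(g)v\|^2\le\frac12\|v\|^2$ holds on a subspace of $\mathbb R^\mu$ of dimension at least $\max\{2,c\Psi(\mu)\}$. $\bullet$

For a power of two $L\asymp\Lambda$, specified in Appendix C, put $\tilde g=g(z^L)$ and $\tilde h=h(z^L)$. Define
$$b_+=\frac z2P_L\begin{bmatrix}\sqrt2\\ \tilde h\end{bmatrix},\qquad b_-=\frac z2P_L\begin{bmatrix}\tilde g\\1+\tilde h\end{bmatrix},\qquad G=\begin{bmatrix}b_+&0\\0&b_-\end{bmatrix}U. \tag{6}$$
The series of Theorem 2 is $x^G$.

## V. CONCLUSION

The delay needed for CIG recovery was determined up to constants, jointly in the degree, the edge strength and the dependence constant, for every $\gamma>1/2$. Block Frobenius norms are optimal for $\gamma<1$, while the central row is optimal throughout.

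These are worst-case results, and particular models may need much smaller delays. The lower bound in Theorem 3(ii) concerns $\Omega_d$, the large-sample target of [1]. The estimator in Theorem 4(ii) uses exhaustive search, and we have not determined the minimax sample size for growing degree or unbounded spectra.

## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

For $J\subseteq[p]$, let $S_J$ be the corresponding principal submatrix of $S$. If $J$ contains $i$ and its neighbors, then $K_{i\cdot}$ is supported on $J$, and $KS=I$ gives
$$[S_J^{-1}]_{ij}=K_{ij},\qquad j\in J. \tag{7}$$

*Proof of Lemma 1.* The choice $\beta=0$ has error $\int K_{ii}\,df\le1$, so it suffices to obtain the second bound. Let $J$ consist of $i$ and its neighbors. Let $B$ be the rows of $\sum_kA_kz^k$ indexed by $J$, and put $Q=S_J^{-1}=(BB^*)^{-1}$. By (A1),
$$\|B_k\|_F^2\le2\Lambda^\nu k^{-2\gamma},\qquad k\ge1. \tag{8}$$

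*Case $\gamma<3/2$.* Here $0<\nu<2$. Parseval's identity gives
$$\|B(\cdot+s)-B\|_2^2\le C\Lambda^\nu\sum_{k\ge1}k^{-2\gamma}\min(1,k^2s^2)\le C\Lambda^\nu|s|^\nu. \tag{9}$$
Use primes for values at $f+s$. From $Q'-Q=Q'(BB^*-B'B'^*)Q$ we obtain
$$(Q'-Q)B=Q'(B-B')B^*QB+Q'B'(B-B')^*QB.$$
Since $S_J\succeq I$, each of $Q'$, $B^*QB$, $Q'B'$ and $QB$ has norm at most one. Thus $\|(Q'-Q)B\|_F\le2\|B'-B\|_F$, however large $B$ is.

The Fejér kernel of degree $r$ has integral one and satisfies $0\le\mathcal F_r(s)\le\min\{r+1,\,1/(4(r+1)s^2)\}$ for $|s|\le1/2$. By Minkowski's inequality and (9),
$$\|(Q*\mathcal F_r-Q)B\|_2\le C\Lambda^{\nu/2}\int_{-1/2}^{1/2}\mathcal F_r(s)|s|^{\nu/2}ds\le C\Big(\frac\Lambda{r+1}\Big)^{\nu/2}. \tag{10}$$
Take $\beta$ to be row $i$ of $Q*\mathcal F_r$, and use (7).

*Case $\gamma\ge3/2$.* For a bounded filter $X$, put
$$\alpha_X(r)^2=\sum_{k>r}(k-r)\|X_k\|_F^2.$$
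Then $\alpha_X(r)$ is the Hilbert–Schmidt norm of convolution by $X$ from times $t<0$ to times $t\ge r$. Splitting the intermediate time at $r'$ gives
$$\alpha_{XY}(r+r')\le\alpha_X(r)\|Y\|_\infty+\|X\|_\infty\,\alpha_Y(r'). \tag{11}$$
Causality gives $\alpha_{B^*}(0)=0$. Hence, by (8) and (11), the filter $X=I-BB^*/M$ satisfies $\alpha_X(r)\le C\Lambda^{\nu/2}(r+1)^{1-\gamma}$. Also $\|X\|_\infty\le1-1/M$ and $Q=M^{-1}\sum_{l\ge0}X^l$. Iterating (11), and using $\lfloor r/l\rfloor+1\ge(r+1)/l$, yields
$$\alpha_Q(r)\le\sum_{l\ge1}l(1-1/M)^{l-1}\alpha_X(\lfloor r/l\rfloor)\le C\Lambda^{\nu/2}(r+1)^{1-\gamma}.$$
As $Q$ is Hermitian,
$$\sum_{|k|>r}\|Q_k\|_F^2\le\frac{4\,\alpha_Q(\lfloor r/2\rfloor)^2}{r+1}\le C\Big(\frac\Lambda{r+1}\Big)^\nu.$$
Take $\beta$ to be row $i$ of the truncation of $Q$ to lags $|k|\le r$, and use $S\preceq MI$.

In both cases $\|\beta\|_2\le\|K_{i\cdot}\|_2\le1$. $\blacksquare$

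*Proof of Theorem 1.* The output of a row filter $b$ applied to $x$ has variance
$$\int bSb^*\,df\ge\|b\|_2^2. \tag{12}$$
The dual process $u_i=K_{i\cdot}x$ has variance at most one. Since $KS=I$, its covariance $E\{u_i(t)x_j(t')\}$ is one if $(i,t)=(j,t')$ and zero otherwise. Therefore, for $0\le t\le d$, the orthogonal projection of $u_i(t)$ onto the span of $y$ is
$$\sum_{j}\sum_{t'=0}^d[\Omega_d^{(ij)}]_{tt'}\,x_j(t').$$
This is the output at time $t$ of a row filter whose $j$th entry has $L^2$ norm $\rho_{ij}(t)$.

With $r=\min(t,d-t)$, the output at time $t$ of the filter in Lemma 1 also lies in the span of $y$. Its error therefore bounds the projection error. By (12) and the reverse triangle inequality,
$$\sum_j(\rho_{ij}(t)-w_{ij})^2\le C\min\{1,(\Lambda/(r+1))^\nu\}. \tag{13}$$
Taking $t=t_0$ proves (1). Another use of the reverse triangle inequality gives
$$\big(\|\Omega_d^{(ij)}\|_F-\sqrt m\,w_{ij}\big)^2\le\sum_t(\rho_{ij}(t)-w_{ij})^2.$$
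Summing (13) over $t$ and comparing with an integral proves (2). $\blacksquare$

*Proof of (3).* The population objective equals $E(u_i(t_0)-\beta^\top y)^2-Eu_i(t_0)^2$. On the feasible set, the empirical objective differs from it by at most $(\Delta+1)m\delta$. The filter of Lemma 1 with $r=t_0$ is feasible, by the Cauchy–Schwarz inequality. Hence $E(u_i(t_0)-\hat\beta^\top y)^2$ is at most the right side of (3). Now apply (12). $\blacksquare$

## APPENDIX B: PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* The columns of $[F_1\ F_2]$ are orthonormal, so $W^*W=I+G^*G\preceq2I$. The matrix $\left[\begin{smallmatrix}I&0\\W&I\end{smallmatrix}\right]$ and its inverse therefore have norm at most two. Hence $I\preceq S\preceq16I$, and
$$K=\frac14\begin{bmatrix}2I+G^*G&-W^*\\-W&I\end{bmatrix}.$$
No two sensors are adjacent. Since $W_0=F_2$, every source–sensor pair has strength at least $1/(4\sqrt q)\ge\kappa$. Each source has degree at most $q+1\le\Delta$. This proves (B2).

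The rows of $A_0$ have norm at most $3$. For $k\ge1$, the rows of $A_k$ have norm at most $2\sqrt{4/q}\,\|G_k\|\le c_ak^{-\gamma}$, by (4). This proves (A1).

Omit the factor 2 in $x^G$. Conditionally on the values of $\xi$ in the window, the sensors in the window have mean $T(W)\xi$ and covariance $I+H(W)H(W)^\top$. With $\bar F_l=I_m\otimes F_l$, we have
$$T(W)=\bar F_1T(G)+\bar F_2,\qquad H(W)=\bar F_1H(G).$$
Since $H(G)H(G)^\top=T(GG^*)-T(G)T(G)^\top$, the claim about $\Sigma_d$ follows. The source submatrix of the precision matrix is
$$I+T(W)^\top\big(I+H(W)H(W)^\top\big)^{-1}T(W).$$
By orthonormality it equals $2I+\Phi(G)$. Restoring the factor 2 divides it by 4. $\blacksquare$

*Proof of Lemma 3.* It suffices to obtain dimension $c\Psi(\mu)$ in (c) for all large $\mu$. Indeed, replacing $g$ by $z^2g$ preserves (a) and (b), does not increase $\|T_\mu(g)v\|$, and puts the last two coordinate vectors in the kernel. Write $z=e^{\iota\omega}$.

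*Case $\gamma>1$.* Take $g=z$ and $h=0$.

*Case $\gamma=1$.* Take $h=0$ and the Blaschke product
$$g=\prod_{j\ge1}\frac{a_j-z}{1-a_jz},\qquad a_j=1-2^{-j}.$$
It has modulus one and is smooth for $0<|\omega|\le\pi$. The phase derivative of its $j$th factor is
$$\pi_j(\omega)=\frac{1-a_j^2}{|1-a_jz|^2}\le\frac{C2^{-j}}{4^{-j}+\omega^2},$$
and $|\pi_j'|\le C\pi_j/|\omega|$. Summing over $j$ gives $|dg/d\omega|\le C/|\omega|$ and $|d^2g/d\omega^2|\le C/\omega^2$. In the integral for $g_k$, bound the part $|\omega|<1/k$ trivially and integrate the rest by parts twice. This gives $|g_k|\le C/k$.

For (c), let $b$ be the product of the first $J=\lfloor\log_2\mu\rfloor-2$ factors. Put $Y=I-T_\mu(b)^\top T_\mu(b)$, so that $0\preceq Y\preceq I$. Identify $v\in\mathbb R^\mu$ with a polynomial. If $\prod_{j\le J}(1-a_jz)$ divides $v$, then $bv$ is a polynomial of degree less than $\mu$, and $Yv=0$. Thus $\operatorname{rank}Y\le J$.

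The phase derivative of $b$ is positive, has mean $J$, and is at most $2^{J+2}\le\mu$. By Parseval's identity, $\sum kb_k^2=J$ and $\sum k^2b_k^2\le\mu J$. Hence
$$\operatorname{tr}Y=\sum_k\min(k,\mu)b_k^2\ge\sum_k\Big(k-\frac{k^2}{4\mu}\Big)b_k^2\ge\frac{3J}4.$$
At least $J/2$ eigenvalues of $Y$ are therefore at least $1/2$. Since $g/b$ is causal and has modulus one, $\|T_\mu(g)v\|\le\|T_\mu(b)v\|$. This proves (c).

*Case $\gamma<1$.* We use van der Corput's lemma [15, Ch. VIII, Prop. 2]. For a smooth real phase $\varphi$ on an interval, it gives $|\int e^{\iota\varphi}|\le C/\lambda$ if $\varphi'$ is monotone and $|\varphi'|\ge\lambda$. It gives $|\int e^{\iota\varphi}|\le C/\sqrt\lambda$ if $|\varphi''|\ge\lambda$.

Define $\theta=e^{\iota\phi}$ on $(0,2\pi)$ by
$$\phi(\pi)=0,\qquad\phi'(\omega)=(\sin(\omega/2))^{-1/\nu}.$$
By symmetry, $\theta_k=\pi^{-1}\operatorname{Re}\int_0^\pi e^{\iota(\phi-k\omega)}d\omega$. On $(0,\pi)$, $\phi'$ is monotone.

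For $k\ge4$, the intervals where $\phi'\notin[k/2,2k]$ contribute $O(1/k)$. On the remaining interval, $|\phi''|\ge ck^{1+\nu}=ck^{2\gamma}$. Thus $|\theta_k|\le Ck^{-\gamma}$.

For $k=-l<0$, integrate by parts twice. The boundary terms at $0$ and $2\pi$ vanish. Using $|\phi''|\le C\phi'/\omega$ and $|\phi'''|\le C\phi'/\omega^2$ on $(0,\pi)$, we get
$$|\theta_{-l}|\le C\int_0^\pi\Big|\Big(\frac{\phi''}{(\phi'+l)^3}\Big)'\Big|\,d\omega\le C\int_0^\pi\frac{d\omega}{\omega^2(\omega^{-1/\nu}+l)^2}\le Cl^{\nu-2}.$$
This is summable, since $\nu<1$. Choose $k_0$ with $\sum_{l>k_0}|\theta_{-l}|\le1/20$, and write
$$z^{k_0}\theta=g+\bar\sigma,\qquad\sigma=\sum_{l\ge1}\theta_{-k_0-l}\,z^l,$$
where $g$ is causal. Write $|\sigma|^2=h^\circ+\overline{h^\circ}$ with $h^\circ$ causal, and set $h=g\sigma+h^\circ$. Expanding $|g+\bar\sigma|^2=1$ gives the identity in (a). Also $\|h\|_\infty\le1.05/20+1/400<1/10$.

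We have $|g_k|\le C(k+1)^{-\gamma}$ and $|h^\circ_k|\le C(k+1)^{\nu-2}$. Splitting the convolution at $k/2$ gives $|(g\sigma)_k|\le Ck^{-\gamma}+Ck^{\nu-2}k^{1-\gamma}$. This proves (b).

For (c), let $\chi$ be the indicator of $\{\phi'\ge C_1\mu\}$. By the first van der Corput bound, the coefficients of $z^{k_0}\theta\chi$ at lags $|k|<\mu$ are at most $C/((C_1-1)\mu)$ in magnitude. Thus $\|T_\mu(z^{k_0}\theta\chi)\|\le1/4$ for a large constant $C_1$.

The form $\|(1-z)v\|_2^2$ on $\mathbb R^\mu$ has eigenvalues $4\sin^2(\pi j/(2\mu+2))$, $1\le j\le\mu$. Where $\chi=0$, we have $|1-z|\ge2(C_1\mu)^{-\nu}$. Hence, on the span of the first $J$ eigenvectors,
$$\|(1-\chi)v\|_2\le\frac{\pi J(C_1\mu)^\nu}{2\mu}\|v\|\le\frac14\|v\|$$
if $J=\lfloor c\mu^{1-\nu}\rfloor$. On this span, the decomposition $g=z^{k_0}\theta\chi+z^{k_0}\theta(1-\chi)-\bar\sigma$ gives $\|T_\mu(g)v\|\le0.55\|v\|$. $\blacksquare$

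## APPENDIX C: PROOFS OF THEOREMS 2–4

*Proof of Theorem 2.* Take $G$ from (6). By Lemma 3(a),
$$b_+^*b_+=b_-^*b_-=(2+|\tilde h|^2)/4\le1,$$
so $G^*G$ is a scalar multiple of $I$. By Lemma 3(b) and the form of $P_L$,
$$\|G_k\|\le CL^{-1/2}\lceil k/L\rceil^{-\gamma}\le CL^{\nu/2}k^{-\gamma}.$$
Let $L$ be the largest power of two not exceeding $c_1\Lambda$, where $c_1\le1/2$ is small enough for (4) to hold. Such an $L$ exists when $c_0$ is large. Lemma 2 gives $x^G\in\mathcal C$, $w_{12}=0$, and
$$\Omega_d^{(12)}=\tfrac18\big(\Phi(b_+)-\Phi(b_-)\big). \tag{14}$$

Let $m\ge\Lambda$. Splitting time into residue classes modulo $L$ makes $T(\tilde g)$ a direct sum of $L$ matrices $T_\mu(g)$. Each has $\mu\ge\lfloor m/L\rfloor\ge\max(2,m/\Lambda)$. Take the direct sum of the subspaces in Lemma 3(c), and require the last $L$ coordinates to vanish. This removes at most half of the dimension. The resulting subspace $\mathcal V$ therefore has dimension at least $c\Lambda\Psi(m/\Lambda)$.

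Let $v\in\mathcal V$ be a unit vector. Since $T(zP_L)$ is a contraction,
$$v^\top\Phi(b_-)v\le\|T(b_-)v\|^2\le\tfrac14\big(\tfrac12+1.1^2\big)<0.43.$$
For the other channel, put $\zeta=2^{-1/2}zP_L[v\ \ 0]^\top$. This sequence is supported in the window, and satisfies $\|\zeta\|^2=1/2$ and $b_+^*\zeta=v/2$. Thus $T(b_+)^\top\zeta=v/2$ and $H(b_+)^\top\zeta=0$. Completing the square gives
$$v^\top\Phi(b_+)v\ge2\zeta^\top T(b_+)v-\zeta^\top\big(I+H(b_+)H(b_+)^\top\big)\zeta=\tfrac12.$$
The symmetric matrix (14) therefore has at least $\dim\mathcal V$ eigenvalues above $1/128$. Hence $\|\Omega_d^{(12)}\|_F^2\ge c\Lambda\Psi(m/\Lambda)$. The matching upper bound is (2). $\blacksquare$

*Proof of Theorem 3.* (i) Sufficiency follows from (1).

For necessity, use (5). With $c_0$ large and $\kappa_0$ small, its $L$ satisfies $L\ge\max(2,\Lambda,cD_*)$. The nonzero coefficients of $a$ lie at lags $L\le k<2L$ and have magnitude
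$$12\kappa(2L)^{-1/2}\le\tfrac16\Lambda^{\nu/2}(2L)^{-\gamma}.$$
Also $\frac14+144\kappa^2\le1$ and $\frac12\le\frac16\Lambda^{\nu/2}$. Thus both filters satisfy (4). In each Gram matrix, the only nonzero entry above the diagonal has norm $\|a\|_2/2=3\sqrt2\,\kappa\ge4\kappa$.

By Lemma 2, both series belong to $\mathcal C$, and their CIGs differ. For $m\le L$ we have $T(G')=T(G'')$ and $G'G'^*=G''G''^*$. Hence they have the same $\Sigma_d$.

(ii) The function $\Psi(u)/u$ is nonincreasing. By its stated order, $\Psi(m/\Lambda)\Lambda/(m\kappa^2)$ is below any prescribed positive constant when $m\ge CD_F$ and $C$ is large. It is above any prescribed constant when $\Lambda\le m\le cD_F$ and $c,\kappa_0$ are small. Sufficiency now follows from (2).

For necessity, stack three independent series:

1. the series $x^{G'}$;
2. the series of Theorem 2;
3. a white pair with precision matrix $\left[\begin{smallmatrix}1/2&\kappa\\ \kappa&1/2\end{smallmatrix}\right]$.

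The stacked series belongs to $\mathcal C$. If $m\le\Lambda$, the columns of $T(G')$ belonging to source 2 vanish, so the true edge $\{1,2\}$ of $x^{G'}$ has a zero block. If $\Lambda\le m\le cD_F$, the spurious block of Theorem 2 has norm greater than $\kappa\sqrt m$, which is the block norm of the edge in the white pair. In neither range does a threshold separate edges from nonedges. $\blacksquare$

*Proof of Theorem 4.* (i) Pad the two series of (5) with independent white components to reach dimension $p$. For $n\le L$, their observations have the same law, while their CIGs differ.

(ii) In this proof, constants may depend on $\gamma,c_a,\Delta,M$.

*Reduction to minors.* For $i\ne j$ and $N\subseteq[p]\setminus\{i,j\}$ with $|N|\le2\Delta$, let $\mathcal D_N(f)$ be the minor of $S(f)$ with rows $\{i\}\cup N$ and columns $\{j\}\cup N$. Suppose $J=N\cup\{i,j\}$ contains the neighbors of $i$. Then (7) and Cramer's rule give $|\mathcal D_N|=|K_{ij}|\det S_J$, where $\det S_J\ge1$. Consequently,
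$$\min_{|N_1|\le\Delta}\ \max_{|N_2|\le\Delta}\ \|\mathcal D_{N_1\cup N_2}\|_2^2 \tag{15}$$
is zero for a nonedge: take $N_1$ to be the neighbors of $i$. It is at least $\kappa^2$ for an edge: take $N_2$ to be the neighbors of $i$ other than $j$.

*The statistic.* Put $m=\lfloor n/(8\Delta+4)\rfloor$. Choose $4\Delta+2$ windows $I_l$ of length $m$, separated by gaps of length $m$, and set
$$X^{(l)}(f)=m^{-1/2}\sum_{t\in I_l}x(t)z^t.$$
Since $S$ is Hermitian, $|\mathcal D_N|^2$ is a signed sum of at most $C$ monomials $\prod_{l=1}^{k}S_{a_lb_l}$, with $k=2|N|+2\le4\Delta+2$. Replace each monomial by $\prod_lX^{(l)}_{a_l}\overline{X^{(l)}_{b_l}}$, integrate over $f$, and take the real part. Call the result $Y_N$.

*Bias.* We have $E\{X^{(l)}X^{(l)*}\}=\tilde S:=S*\mathcal F_{m-1}$. Each row of $\sum_kA_kz^k$ has norm at most $\sqrt M$. The calculations in (9) and (10) therefore give $\|\tilde S_{ab}-S_{ab}\|_2^2\le Cm^{-\nu}$.

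Let $\tilde{\mathcal D}_N$ be the corresponding minor of $\tilde S$, and let $R(\tau)$ be the autocovariance of $x$. Since $S$ and $\tilde S$ are bounded, and $\tilde S$ has degree less than $m$,
$$\|\tilde{\mathcal D}_N-\mathcal D_N\|_2^2\le Cm^{-\nu},\qquad\sum_{|\tau|\ge m}R_{ab}(\tau)^2\le Cm^{-\nu}. \tag{16}$$

Expand $EY_N$ as a sum over Gaussian pairings. The pairings that stay within windows sum to $\|\tilde{\mathcal D}_N\|_2^2$. Every other pairing has at least two pairs that join different windows, since each window supplies exactly two factors. The expectation of such a pair has the form
$$\frac1m\sum_{t\in I_l,\ t'\in I_{l'}}R_{ab}(t-t')\,z^{\pm t\pm t'}.$$
Each power of $z$ occurs at most $m$ times. By Parseval, Cauchy–Schwarz and (16), the squared $L^2$ norm of this function is at most $m^{-1}\sum_{t,t'}R_{ab}(t-t')^2\le Cm^{-\nu}$. Every pair expectation is also bounded by $M$. Applying Cauchy–Schwarz to two cross-window pairs gives
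$$\big|EY_N-\|\tilde{\mathcal D}_N\|_2^2\big|\le Cm^{-\nu}. \tag{17}$$

*Fluctuation.* The observations have covariance at most $MI$. The Gaussian Poincaré inequality [17, Theorem 3.20] thus gives $\operatorname{Var}Y_N\le M\,E\|\nabla Y_N\|^2$.

Differentiate one Fourier factor of one monomial with respect to its $m$ observations. The result is $m^{-1/2}$ times $m$ distinct Fourier coefficients of the product of the remaining factors. By the Bessel and Hölder inequalities, this vector has expected squared norm at most $C/m$. There are at most $C$ such terms, so $\operatorname{Var}Y_N\le C/m$.

A Gaussian polynomial $Z$ of degree at most $s$ satisfies $\|Z\|_{L^r}\le(r-1)^{s/2}\|Z\|_{L^2}$ for $r\ge2$ [16, Theorem 5.10]. Apply this to $Y_N-EY_N$, with $s=8\Delta+4$ and $r=(2\Delta+3)\ln p$. There are at most $p^{2\Delta+2}$ triples $(i,j,N)$. By Markov's inequality and a union bound, with probability at least $1-1/p$ all of them satisfy
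$$|Y_N-EY_N|\le C(\ln p)^{4\Delta+2}m^{-1/2}. \tag{18}$$

*Recovery.* For $C'$ large, (16)–(18) give $Y_N\le\kappa^2/4$ whenever $\mathcal D_N=0$, and $Y_N\ge3\kappa^2/4$ whenever $\|\mathcal D_N\|_2\ge\kappa$. Substituting $Y_{N_1\cup N_2}$ in (15) and thresholding at $\kappa^2/2$ therefore returns the CIG. $\blacksquare$
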